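\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\obY}{\overline{\mathbf{Y}}}
\newcommand{\onu}{\overline{\nu}}
\newcommand{\opi}{\overline{\pi}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of Threshold Stabilization for a Queue
With an Activity-Dependent Server}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the discrete-time queue of Lin, La and Martins, in which
tasks arrive according to a Bernoulli process and are served without
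preemption. The probability of completing a task depends, not
necessarily monotonically, on a finite-valued activity state, which may
rise by one in an epoch of work and fall by one in an epoch of rest.
Those authors proved that no stationary policy stabilizes the queue
when the arrival rate exceeds the largest service rate of a threshold
policy, and that an optimal threshold policy stabilizes it at every
smaller arrival rate.

In this article, we give a short proof of both statements. We charge
each task the expected time needed to serve it and then to rest back to
the activity state at which it began. The critical arrival rate is the
reciprocal of the smallest charge, and each statement follows from a
one-step drift inequality for a mean hitting time. The proof also shows
that no stationary policy stabilizes the queue at the critical rate
itself.
\end{abstract}

\section{Introduction}

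A server that tires as it works may complete more tasks in the long run
if it is sometimes kept idle while tasks are waiting. Transmitters
powered by harvested energy and human operators are two examples. Lin,
La and Martins~\cite{LLM} modeled this situation by a system with three
components:
\begin{itemize}
\item an unbounded \textbf{queue} fed by Bernoulli arrivals;
\item a non-preemptive \textbf{server}, whose performance is determined
by an \emph{activity state} that moves up during work and down during
rest, one step at a time;
\item a \textbf{scheduler}, which chooses between work and rest whenever
the server is available and a task is waiting.
\end{itemize}
A \emph{threshold policy} assigns a waiting task to an available server
exactly when the activity state is below a fixed value.

\subsection{Main Problems}

The main result of~\cite{LLM} consists of two theorems, which address
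the following problems.
\begin{itemize}
\item[P-i)] Which arrival rates can a stationary policy stabilize?
\item[P-ii)] Can one threshold policy stabilize all of them?
\end{itemize}
Our purpose is to prove both theorems by a simpler argument, under the
same assumptions.

\subsection{Motivating Example}

Take two activity states, with completion probabilities $1/2$ and
$1/10$ per epoch. Suppose that work raises the state from $1$ to $2$,
and rest lowers it from $2$ to $1$, each with probability $1/2$ per
epoch. A task begun in state $2$ takes $10$ epochs on average and
leaves the state unchanged. A task begun in state $1$ takes $14/3$
epochs on average, and a further $4/3$ epochs of rest are needed on
average to restore state $1$. Thus a task costs either $10$ or $6$
epochs. The scheduler can postpone the rest, but only a bounded amount
of it can be outstanding at any time. This suggests that the critical
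arrival rate is $1/6$. The proof below makes this accounting exact for
every server in the model.

\subsection{Preview of Results}

Let $\onu^*$ be the largest long-run service rate of a threshold policy
when tasks never run out. For the model specified in
Section~\ref{sec:model}, we prove the following.

\noindent R-i) If a stationary policy stabilizes the queue, then the
arrival rate is strictly less than $\onu^*$
(Theorem~\ref{thm:nec}). The corresponding inequality in~\cite{LLM} is
not strict.

\noindent R-ii) Any threshold policy that attains $\onu^*$ stabilizes
the queue at every arrival rate less than $\onu^*$
(Theorem~\ref{thm:suf}).

The two proofs use test functions of the same form, namely a mean
hitting time of the server plus a multiple of the number of waiting
tasks.

\subsection{Related Literature}

The proof in~\cite{LLM} uses ten lemmas. For necessity, it establishes
uniqueness of the stationary distribution, projects a stabilizing
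policy onto a finite Markov decision process (MDP), invokes the
existence of a deterministic optimal policy for that MDP, and converts
this policy to a threshold policy. For sufficiency, it shows that the
server of an unstable system would converge in distribution to a server
with an infinite backlog, and derives a contradiction. We need none of
these steps. As noted in~\cite{LLM}, sufficiency can also be approached
through general stability results; one such result is the mean drift
condition for quasi-birth-and-death processes~\cite{Neuts}.

The sequel~\cite{LMLutil} takes both theorems from~\cite{LLM} and uses
a potential-like method to study the utilization of the server. The
survey~\cite{Survey} places the model in a wider setting. Several task
types are treated in the dissertation~\cite{LinThesis}, whose proofs we
have not examined.

The idea of comparing all policies with the best cycle containing a
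single task is due to Savla and Frazzoli~\cite{SF}. They considered a
deterministic queue with a convex service time function. By rearranging
idle periods and using induction, they showed that a cycle with $n$
tasks lasts at least $n$ times as long as the best one-task cycle
\cite[Lemmas 3.5 and 3.6]{SF}. Our Lemma~\ref{lem:drift}(a) is a
one-step stochastic counterpart of that bound, and requires no
rearrangement, induction or convexity.

The remaining techniques are classical. They are the bounding of an
average reward by a potential function~\cite{Puterman}, Foster's
criterion~\cite{Foster}, and the use of nonnegative drift to rule out
positive recurrence (see, e.g.,~\cite{SHT}). Our contribution is the
choice of test functions for this model.

\noindent\textbf{Paper Structure:} Sections~\ref{sec:model}
and~\ref{sec:main} state the model and the theorems.
Section~\ref{sec:aux} introduces the hitting times and bounds their
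drifts. Section~\ref{sec:proofs} proves the theorems, and
Section~\ref{sec:concl} concludes.

\section{Stochastic Discrete-Time Framework}
\label{sec:model}

The model and the definitions in this section are those of~\cite{LLM}.

\subsection{State Updates and Scheduler Operation}

The system state at epoch $k\in\mathbb{N}:=\{0,1,\ldots\}$ is
$\bX_k=(S_k,W_k,Q_k)$. Here $S_k\in\mathbb{S}:=\{1,\ldots,n_s\}$ is the
activity state, $W_k\in\{\cA,\cB\}$ records whether the server is
available or busy, and $Q_k$ counts the uncompleted tasks, including
any in service. The state spaces of the server and of the system are
\begin{align*}
\mathbb{Y}&:=\mathbb{S}\times\{\cA,\cB\},\\
\mathbb{X}&:=\{(s,w,q)\in\mathbb{Y}\times\mathbb{N}:
  q\geq1\text{ if }w=\cB\}.
\end{align*}
We write $\by=(s,w)$ and $\bx=(s,w,q)$ throughout.

The action $A_k$ is either work ($\cW$) or rest ($\cR$). An
\emph{admissible} action must be $\cR$ if $q=0$, must be $\cW$ if
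$w=\cB$, and is otherwise unrestricted. Given the past, the current
state $\bx$ and the action, the following occur independently during
the epoch.
\begin{itemize}
\item One task arrives with probability $\lambda\in(0,1)$, and
otherwise none does.
\item Under $\cW$, the task in service is completed and leaves with
probability $\mu(s)\in(0,1)$.
\item The activity state moves to $s+1$ with probability $\rho_{s,s+1}$
under $\cW$, and to $s-1$ with probability $\rho_{s,s-1}$ under $\cR$.
Otherwise it stays at $s$.
\end{itemize}
The server is busy at the next epoch if and only if it worked without
completing its task. We have $\rho_{1,0}=\rho_{n_s,n_s+1}=0$, and all
other $\rho_{s,s\pm1}$ lie in $(0,1)$. No further assumption is made on
$\mu:\mathbb{S}\to(0,1)$.

\subsection{Stationary Policies and Stability}

A stationary randomized policy is a map $\theta:\mathbb{X}\to[0,1]$
giving the probability of $\cW$ in each state. Let $\Theta_R$ be the
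set of such policies that use only admissible actions. Each
$\theta\in\Theta_R$ defines a Markov chain $\bX^\theta$ on
$\mathbb{X}$.

\begin{defn}
A policy $\theta\in\Theta_R$ \emph{stabilizes} the system if
$\bX^\theta$ has finitely many transient states and all of its
recurrent communicating classes are positive recurrent.
\end{defn}

\section{Main Results}
\label{sec:main}

For $\tau\in\{1,\ldots,n_s+1\}$, define
\[
\phi_\tau(s,w):=\begin{cases}
0&\text{if }w=\cA\text{ and }s\geq\tau,\\
1&\text{otherwise.}
\end{cases}
\]
The threshold policy $\theta_\tau\in\Theta_R$ is given by
$\theta_\tau(s,w,q):=\phi_\tau(s,w)\ind_{\{q>0\}}$.

Let $\obY^\tau$ be the Markov chain on $\mathbb{Y}$ that describes a
server with an inexhaustible supply of tasks, which works exactly when
$\phi_\tau=1$. We check in Section~\ref{sec:aux} that it has a unique
stationary probability mass function (PMF) $\opi^\tau$. Its service
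rate, and the largest such rate, are
\begin{equation}\label{eq:nu}
\onu_\tau:=\sum_{\by\in\mathbb{Y}}\opi^\tau(\by)\phi_\tau(\by)\mu(s),
\qquad
\onu^*:=\max_{1\leq\tau\leq n_s+1}\onu_\tau .
\end{equation}

\begin{thm}[Necessity]\label{thm:nec}
If some policy in $\Theta_R$ stabilizes the system at arrival rate
$\lambda$, then $\lambda<\onu^*$.
\end{thm}

\begin{thm}[Sufficiency]\label{thm:suf}
If $\tau^*$ is any maximizer in~\eqref{eq:nu} and $\lambda<\onu^*$,
then $\theta_{\tau^*}$ stabilizes the system.
\end{thm}

These are Theorems 3.1 and 3.2 of~\cite{LLM}, with the conclusion
$\lambda\leq\onu^*$ of the first strengthened to $\lambda<\onu^*$.
Together they show that the set of stabilizable arrival rates is
exactly $(0,\onu^*)$.

\section{Hitting Times of the Auxiliary Chains}
\label{sec:aux}

We use three textbook facts about Markov chains on countable sets;
see~\cite[Ch.~1]{Norris} for F1 and F2, and~\cite{Foster}
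or~\cite[Ch.~5, Thm.~1.1]{Bremaud} for F3.

\begin{itemize}
\item[\textbf{F1.}] Suppose that a finite chain $(Z_k)$ can reach a
state $z$ from every state. Then the hitting time of $z$ has finite
mean from every state, and there is a unique stationary PMF $\pi$. If
$Z_0=z$ and $T$ is the first return time to $z$, then, for every
function $f$,
\[
\sum_y\pi(y)f(y)=\frac{1}{\EX[T]}\,
  \EX\Big[\sum_{k=0}^{T-1}f(Z_k)\Big].
\]
\item[\textbf{F2.}] A positive recurrent class is closed, and the mean
hitting time from any of its states to any other is finite.
\item[\textbf{F3.}] An irreducible chain is positive recurrent if there
are $V\geq0$ and $\varepsilon>0$ such that the expected one-step change
of $V$ is finite at every state and is at most $-\varepsilon$ outside a
finite set.
\end{itemize}

\subsection{The Cost of a Task}

Fix $\sigma\in\mathbb{S}$. The chain $\obY^{\sigma+1}$ can reach
$(\sigma,\cA)$ from every state. Indeed, it can move from $(s,\cB)$ to
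$(s,\cA)$, from $(s,\cA)$ to $(s+1,\cA)$ if $s<\sigma$, and from
$(s,\cA)$ to $(s-1,\cA)$ if $s>\sigma$. Likewise, $\obY^1$ can reach
$(1,\cA)$ from every state, and it then rests there forever. By F1,
every $\opi^\tau$ is unique, $\onu_1=0$, and the following quantities
are finite.

\begin{defn}
Let $h_\sigma(\by)$ be the mean time for $\obY^{\sigma+1}$ to reach
$(\sigma,\cA)$ from $\by$, with $h_\sigma(\sigma,\cA)=0$. The
\emph{cost} of a task begun in activity state $\sigma$, and the least
cost, are
\[
c_\sigma:=h_\sigma(\sigma,\cB),\qquad
c^*:=\min_{\sigma\in\mathbb{S}}c_\sigma .
\]
\end{defn}

We will repeatedly use the following property of the model.
\begin{itemize}
\item[$(\ast)$] If the server works, its next state has the same
distribution from $(s,\cA)$ as from $(s,\cB)$.
\end{itemize}

\begin{lemma}\label{lem:cycle}
For every $\sigma\in\mathbb{S}$,
\begin{itemize}
\item[(a)] $\onu_{\sigma+1}=1/c_\sigma$, and hence $\onu^*=1/c^*$;
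\item[(b)] $h_1(\sigma,\cB)=c_\sigma+h_1(\sigma,\cA)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Start $\obY^{\sigma+1}$ at $(\sigma,\cA)$ or $(\sigma,\cB)$. The server
works until it completes a task, at which point $s\geq\sigma$. It then
rests while $s>\sigma$. Since rest lowers $s$ by at most one at a time,
the chain arrives at $(\sigma,\cA)$ before another task is assigned.

(a) By $(\ast)$, the return time to $(\sigma,\cA)$ has mean $c_\sigma$,
and we have just seen that exactly one task is completed during this
time. Apply F1 with $f(\by)=\phi_{\sigma+1}(\by)\mu(s)$, which is the
conditional probability of a completion in an epoch that begins at
$\by$. The expected sum in F1 is then the expected number of
completions, which is $1$.

(b) Started at $(\sigma,\cB)$, the chain $\obY^2$ takes the same
actions as $\obY^{\sigma+1}$ until it reaches $(\sigma,\cA)$, and it
does not visit $(1,\cA)$ earlier. The claim follows from the strong
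Markov property.
\end{IEEEproof}

\subsection{Drift Inequalities}

For $f:\mathbb{X}\to\mathbb{R}$ and an action $a$ admissible at $\bx$,
let
\[
\Delta f(\bx,a):=\EX\big[f(\bX_{k+1})-f(\bX_k)\mid
  \bX_k=\bx,\ A_k=a\big].
\]
We regard $h_\sigma$ as a function on $\mathbb{X}$ that ignores $q$.
Let $I(\bx,a):=\ind_{\{w=\cA,\;a=\cW\}}$ indicate that a new task is
assigned, and let $N(\bx):=q-\ind_{\{w=\cB\}}\geq0$ be the number of
tasks not yet assigned. An arrival raises $N$ by one, an assignment
lowers it by one, and nothing else changes it. Therefore,
\begin{equation}\label{eq:N}
\Delta N(\bx,a)=\lambda-I(\bx,a).
\end{equation}

\begin{lemma}\label{lem:drift}
Let $\bx=(s,w,q)\in\mathbb{X}$ and $\sigma\in\mathbb{S}$.
\begin{itemize}
\item[(a)] For every admissible action $a$,
\[
\Delta h_1(\bx,a)\geq c_s\,I(\bx,a)-1 .
\]
\item[(b)] If $q>0$ and $a$ is the action of $\theta_{\sigma+1}$ at
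$\bx$, then
\[
\Delta h_\sigma(\bx,a)\leq c_\sigma\,I(\bx,a)-1 .
\]
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Conditioning on the first step shows that $\Delta h_\sigma(\bx,a)=-1$
whenever $\by\neq(\sigma,\cA)$ and $a$ is the action of
$\phi_{\sigma+1}$ at $\by$. In particular, one epoch of work from
$(s,\cB)$ leaves $h_\sigma$ with expected value $h_\sigma(s,\cB)-1$. By
$(\ast)$, it follows that
\begin{equation}\label{eq:start}
\Delta h_\sigma(\bx,a)=h_\sigma(s,\cB)-h_\sigma(s,\cA)-1
\quad\text{if }I(\bx,a)=1 .
\end{equation}

(a) If $I=1$, the drift is $c_s-1$ by~\eqref{eq:start} and
Lemma~\ref{lem:cycle}(b). If $I=0$ and $\by\neq(1,\cA)$, then $a$ is
the action of $\phi_2$, so the drift is $-1$. If $I=0$ and
$\by=(1,\cA)$, the server stays at $(1,\cA)$, so the drift is $0$.

(b) Since $q>0$, $a$ is the action of $\phi_{\sigma+1}$. If
$\by\neq(\sigma,\cA)$, the drift is $-1$. If $\by=(\sigma,\cA)$, then
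$I=1$ and the drift is $c_\sigma-1$ by~\eqref{eq:start}.
\end{IEEEproof}

\section{Proofs of the Main Results}
\label{sec:proofs}

By Lemma~\ref{lem:cycle}(a), the condition $\lambda<\onu^*$ is
equivalent to $\lambda c^*<1$.

\subsection{Proof of Theorem~\ref{thm:nec}}

Let $V:=h_1+c^*N$. Since $c_s\geq c^*$, Lemma~\ref{lem:drift}(a)
and~\eqref{eq:N} give
\begin{equation}\label{eq:lower}
\Delta V(\bx,a)\geq\lambda c^*-1
\end{equation}
for every state and every admissible action.

Suppose that $\theta$ stabilizes the system. As $\mathbb{X}$ is
infinite, $\bX^\theta$ has a positive recurrent class $\mathbb{C}$.
Under either action the queue grows with positive probability, and
$\mathbb{C}$ is closed, so $V$ is unbounded on $\mathbb{C}$. Choose
$\bx,\bx'\in\mathbb{C}$ with $V(\bx')<V(\bx)$. Start the chain at
$\bx$, and let $T$ be the hitting time of $\bx'$. Then $\EX[T]<\infty$
by F2, and
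\begin{align*}
0&>V(\bx')-V(\bx)\\
&=\sum_{k\geq0}\EX\Big[\ind_{\{T>k\}}
   \big(V(\bX_{k+1})-V(\bX_k)\big)\Big]\\
&\geq(\lambda c^*-1)\,\EX[T].
\end{align*}
The sum and the expectation may be exchanged because $\EX[T]<\infty$
and the increments of $V$ are bounded by $\max h_1+c^*$. The last line
uses~\eqref{eq:lower} and the fact that $\{T>k\}$ is determined by
$\bX_0,\ldots,\bX_k$. Hence $\lambda c^*<1$. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:suf}}

Since $\onu_1=0$, Lemma~\ref{lem:cycle}(a) shows that
$\tau^*=\sigma+1$ for some $\sigma\in\mathbb{S}$ with $c_\sigma=c^*$.
Let $V:=h_\sigma+c^*N\geq0$. Under $\theta_{\tau^*}$,
Lemma~\ref{lem:drift}(b) and~\eqref{eq:N} give
\[
\Delta V\leq\lambda c^*-1<0\qquad\text{whenever }q>0 .
\]
Only $n_s$ states have $q=0$, and $V$ has bounded increments. By F3, it
remains to check that $\bX^{\theta_{\tau^*}}$ is irreducible.

From $(1,\cA,0)$, the chain can move to $(1,\cA,1)$ and then, since
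$\tau^*\geq2$, to $(1,\cB,1)$. While that task is unfinished, $s$ and
$q$ can be raised separately, so every $(s,\cB,q)\in\mathbb{X}$ can be
reached. Every $(s,\cA,q)$ can be reached from $(s,\cB,q+1)$.

Conversely, from any state, consider a run of epochs with no arrivals,
in which every work epoch completes a task and every rest epoch with
$s>1$ lowers $s$. The policy rests with a nonempty queue only when
$s\geq\tau^*\geq2$. Thus the run empties the queue and then reaches
$(1,\cA,0)$ in finitely many steps, each of positive probability.

The chain is therefore irreducible and positive recurrent, so
$\theta_{\tau^*}$ stabilizes the system. \hfill\IEEEQED

\begin{remark}
The costs can be computed without finding any stationary PMF. We have
$h_1(s,\cA)=\sum_{j=2}^{s}1/\rho_{j,j-1}$. Substituting this and
Lemma~\ref{lem:cycle}(b) into the first-step equation for $h_1$ at
$(s,\cB)$ gives $c_{n_s}=1/\mu(n_s)$ and, for $s<n_s$,
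\[
c_s=\frac{1+\rho_{s,s+1}\big(1/\rho_{s+1,s}+(1-\mu(s))\,c_{s+1}\big)}
         {1-(1-\mu(s))(1-\rho_{s,s+1})}.
\]
Thus $\onu^*$ and $\tau^*$ are obtained in $O(n_s)$ arithmetic
operations.
\end{remark}

\section{Conclusion}
\label{sec:concl}

We gave a short proof of the two stabilization theorems of~\cite{LLM}
and showed that, in their model, no stationary policy stabilizes the
critical arrival rate. The argument rests on the identity in
Lemma~\ref{lem:cycle}(b). Because a resting server passes through every
lower activity state, assigning a task in state $s$ adds exactly $c_s$
to the expected time the server needs to recover fully. No policy can
pay less than $c^*$ per task, and an optimal threshold policy pays
exactly $c^*$ per task in steady state when tasks never run out.

\end{document}
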